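\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bro}{\boldsymbol{\rho}}
\newcommand{\bt}{\mathscr{T}}
\newcommand{\ub}{\overline{u}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\dtrig}{d_{\mathrm{trig}}}
\newcommand{\drange}{d_{\mathrm{range}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for a Reactive Algorithm Navigating a Dubins Vehicle in a Simply Connected Maze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Matveev, Hoy and Savkin for their pursuit-and-avoidance law. As in their work, the maze is one obstacle bounded by a piecewise analytic Jordan curve without inner corners, the turning radius is small enough, and the start and the target are far enough from the obstacle and from each other. Under these assumptions the randomized law reaches the target safely with probability one. The law with a fixed turn direction reaches it safely whenever the target is unlocked. The original requirement that the start be unlocked as well is not needed.
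\end{abstract}

\section{Introduction}

Matveev, Hoy and Savkin \cite{MHS11,MHS13} proposed to guide a robot through a maze by two reflexes observed in animals:
\begin{enumerate}
\item[\bf s.1)] {\it Avoidance:} if the obstacle is near and getting nearer, steer hard to a chosen side;
\item[\bf s.2)] {\it Pursuit:} otherwise, steer hard towards the target, and go straight once it is dead ahead.
\end{enumerate}
The robot is a Dubins car, so its speed is constant and its turning radius is bounded from below. Their main theorem deals with a single obstacle, under the assumptions on regularity, maneuverability and clearance recalled in Sections~\ref{sec.setup} and~\ref{sec.main}. It states that the target is reached almost surely if the side in s.1) is drawn at random at every encounter with the obstacle. A fixed side suffices if the start and the target are also far enough from the convex hull of the obstacle.

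The only earlier proof known to us is the one set out in \cite{MHS11}, the technical companion of \cite{MHS13}. It first identifies the sliding regimes of the closed-loop system, with a separate study of the tangential cases. It then builds an auxiliary obstacle from the trajectory and analyzes an idealized point moving around it, by three inductions on the complexity of the caves of that obstacle. Finally, it transfers the conclusions to the vehicle piece by piece.

The proof below needs no classification of regimes, no auxiliary obstacle, and no induction on caves. We attach an integer {\it level} to each point where the vehicle enters or leaves the avoidance zone. A few differential inequalities show that an avoidance maneuver changes the level by one and cannot cross certain barriers. By Hopf's theorem on turning tangents, a straight move between two maneuvers also changes the level by one. The side can then be chosen so that the level at entry is driven to zero, after which the vehicle closes in on the target monotonically. The same argument covers the fixed side, and removes one hypothesis from that case.

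Counting turns by Hopf's theorem is the classical way to justify the Pledge algorithm \cite{AdS}. Relatives of that algorithm which use the bearing of a target appear in \cite{LT} and \cite[Sect.~4.3]{Lai}. Describing the admissible paths by inequalities instead of exact rules is in the spirit of \cite{KL}. From \cite{MHS11} we take the notion of a cave, the use of coordinates attached to the boundary, the safety estimate, and the reduction of the random law to a deterministic rule with boundedly many switches. Our deterministic rule is different, and no lemma of \cite{MHS11,MHS13} is assumed.

\section{Problem Setup and the Navigation Strategy}
\label{sec.setup}

The model is that of \cite{MHS11}. The position $\br$ and the heading $\theta$ of the vehicle obey
\[
\dot{\br}=v(\cos\theta,\sin\theta),\qquad \dot\theta=u\in[-\ub,\ub],\qquad \br(0)=\br_0,
\]
where $v,\ub>0$ are constants. The least turning radius is $R=v/\ub$. The obstacle $D$ is compact. Its boundary is a Jordan curve without inner corners, made of finitely many regular arcs that are analytic up to their ends. The target is a point $\bt\notin D$, and the motion stops when it is reached.

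Let $d=\dist_D[\br]$ be the distance to $D$, measurable by the vehicle up to the range $\drange$. Let $\beta$ be the angle from the velocity to $\bt-\br$. This angle is a continuously varying real number, so full turns are counted. The control law is
\begin{equation}
\label{law}
u=\begin{cases}
-\sigma\ub & \text{if } d\le\dtrig \text{ and } \dot d\le 0,\\
\ub\,\sgn\beta & \text{otherwise},
\end{cases}
\qquad \sigma=\pm1 .
\end{equation}
The vehicle is in mode $\mathfrak A$ when $d>\dtrig$ and in mode $\mathfrak B$ when $d\le\dtrig$. An {\it avoidance maneuver} (AM) is a maximal time interval spent in mode $\mathfrak B$; it may be a single instant. The {\it basic} law never changes $\sigma$. The {\it randomized} law draws $\sigma$ independently at each switch $\mathfrak A\mapsto\mathfrak B$, the value $+1$ having a fixed probability $p\in(0,1)$.

Solutions are understood in the sense of Filippov \cite{Fil}. We keep the convention of \cite{MHS11} for an AM that begins with $\dot d=0$: the turn $u=-\sigma\ub$ has priority, so it is actually started if it leads into the region $d<\dtrig$. Uniqueness of solutions is not needed, since the results hold for each of them. In the randomized case it is understood that the solution does not anticipate future draws.

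Let $d_\star(D)$ be the supremum of those $c$ for which every point with $0<\dist_D<c$ has a unique nearest point in $D$ and is not a focal point of $\partial D$. Let $R_D$ be the infimum of the curvature radius over the concave parts of $\partial D$, with $\inf\emptyset=\infty$. The standing assumption of \cite{MHS11} on the vehicle, the sensor, the threshold $\dtrig$ and the safety margin $\dsafe$ is
\begin{equation}
\label{tune}
3R<\dsafe+2R<\dtrig<\min\{d_\star(D),\ \drange,\ R_D-R\}.
\end{equation}

\section{Main Results}
\label{sec.main}

We say that the target is {\it safely reached} if there is a finite time $t_\ast$ with $\br(t_\ast)=\bt$ and $d(t)\ge\dsafe$ on $[0,t_\ast]$. The following is Theorem~1 of \cite{MHS11}.

\begin{thm}
\label{th.main}
In the setting of Section~\ref{sec.setup}, let \eqref{tune} hold and let
\begin{equation}
\label{far}
\dist_D[\br_0]>\dtrig+2R,\qquad \|\br_0-\bt\|>2R,\qquad \dist_D[\bt]>\dtrig .
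\end{equation}
{\bf (i)} Under the randomized law, the target is safely reached with probability $1$.

\noindent
{\bf (ii)} If both $\bt$ and $\br_0$ are farther than $\dtrig$ from the convex hull $\co D$, the target is safely reached under the basic law.
\end{thm}

Put $K=\{\br:\dist_D[\br]\le\dtrig\}$. Since $\dtrig<d_\star(D)$, this is the closed region bounded by the equidistant curve $C=\{\dist_D=\dtrig\}$, a piecewise analytic $C^1$ Jordan curve. By a {\it ray} we always mean a ray issuing from $\bt$.

A {\it chord} is an open segment of a ray that misses $K$ and has both ends on $C$. We direct it towards $\bt$, from its {\it take-off} end to its {\it landing} end. Distinct chords are disjoint. A chord splits the exterior of $C$ into two domains, its {\it sides}. Each side is bounded by the chord and one of the two arcs of $C$ between its ends; this is the $\theta$-curve lemma \cite[\S64]{Mun}. The bounded side is the {\it cave} of the chord, and the closed arc of $C$ bounding the cave is the {\it wall}.

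A chord whose cave contains $\bt$ is called a {\it gate}. In the terminology of \cite{MHS11}, the target is {\it unlocked} if there are no gates.

\begin{thm}
\label{th.basic}
In the setting of Section~\ref{sec.setup}, let \eqref{tune} and \eqref{far} hold and let the target be unlocked. Then it is safely reached under the basic law.
\end{thm}

Theorem~2 of \cite{MHS11} requires in addition that $\br_0$ lie in no cave.

Both theorems rest on one statement about a single AM. From now on, \eqref{tune} and \eqref{far} are assumed. Let $\bro(s)$, $s\in\mathbb R$, be the counterclockwise arc-length parametrization of $C$, with period $L$. We often name a point of $C$ by an abscissa $s$. Let $T(s)$ be the unit tangent and $N(s)$ the inward unit normal. A point with $0<d<d_\star(D)$ has the usual normal coordinates
\[
\br=\bro(s)+eN(s),\qquad e=\dtrig-d ,
\]
where $s$ is determined modulo $L$. During an AM we let $s$ vary continuously.

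Let $\pi f(s)$ be a continuous branch of the angle from $N(s)$ to $\bt-\bro(s)$. A {\it flight} is a motion in mode $\mathfrak A$ with $\beta\equiv0$; it goes straight towards $\bt$. Where a flight or a chord lands on $C$ we have $\cos\pi f\ge0$, and where it takes off we have $\cos\pi f\le0$. So we can define the {\it level} of such an abscissa $s$ as the unique integer $\ell$ such that
\[
|f(s)-\ell|\le\tfrac12,\qquad \ell \text{ is even for a landing and odd for a take-off.}
\]

\begin{prop}
\label{prop.am}
Let a flight land at an abscissa $a$ of level $\ell$, and let the ensuing AM use the value $\sigma$. This AM takes finite time, keeps $d\ge\dtrig-2R$, and is followed by a flight that lasts until the target or the next landing. The abscissa $b$ of the take-off has the following properties:
\begin{enumerate}
\item[\rm (a)] $\sigma(b-a)\ge0$, and the velocity at take-off has a positive component along $\sigma T(b)$;
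\item[\rm (b)] the level of $b$ is $\ell-\sigma$;
\item[\rm (c)] $\sigma(f(s)-\ell)>-1$ for all $s$ between $a$ and $b$, ends included.
\end{enumerate}
\end{prop}

Reflecting the plane changes the signs of $\sigma$, $s$, $f$ and all levels. It is therefore enough to argue for $\sigma=+1$, here and below.

\section{Technical Facts and Proof of Proposition~\ref{prop.am}}

\subsection{Geometrical Preliminaries}

We use Hopf's theorem in the following form \cite{Hopf}, \cite[Sect.~4-5]{dC}. If a piecewise regular Jordan curve is traversed with its interior on the right, then its tangent turns through $-2\pi$. A corner with interior angle $\gamma\in[0,2\pi]$ contributes $\gamma-\pi$ to this total.

In one circuit of $C$ the normal turns through $2\pi$, whereas the direction to $\bt\notin K$ makes no net turn. Hence $f(s+L)=f(s)-2$. If $\omega$ is the oscillation of the periodic function $f(s)+2s/L$, then
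\begin{equation}
\label{drift}
f(s')\le f(s)+\omega-2(s'-s)/L \qquad\text{for all } s,s'.
\end{equation}

Fix a point $P\in C$ nearest to $\bt$ and a point $Q\in C$ farthest from $\bt$. At $Q$ the inward normal points to $\bt$, so we may assume that $Q=\bro(0)$ and $f(0)=0$. Let $s_-<0<s_+=s_-+L$ be abscissas of $P$.

\begin{lem}
\label{lem.pq}
$f(s_+)=-1$ and $f(s_-)=1$.
\end{lem}

\begin{proof}
Come from infinity along the ray to $Q$, follow $C$ from $0$ to $s_+$, and go straight from $P$ towards $\bt$. This path is simple, and it turns right through $\pi/2$ at both $Q$ and $P$. So the angle $\psi$ from its tangent to the direction of $\bt$ changes in total by $\pi+\pi f(s_+)$.

A continuous branch of $\log(z-\bt)$ maps the path onto a simple curve with tangent direction $\pi-\psi$. The image arrives from the right along a horizontal half-line and leaves to the left along another. Truncate these half-lines far away and join the ends by three sides of a large rectangle passing above the curve. The four new corners contribute $-2\pi$. By Hopf's theorem the rest contributes $0$, so $\pi+\pi f(s_+)=0$. Finally, $f(s_-)=f(s_+)+2$.
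\end{proof}

\begin{lem}
\label{lem.wall}
Let $[s_1,s_2]$ be the wall of a chord, and let $\ell_1,\ell_2$ be the levels of its ends.
\begin{enumerate}
\item[\rm (a)] If the chord is not a gate, the wall contains neither $P$ nor $Q$, and $\ell_2=\ell_1+1$.
\item[\rm (b)] If it is a gate, $P$ is interior to the wall, $Q$ is not on the wall, and $\ell_2=\ell_1-1$.
\end{enumerate}
\end{lem}

\begin{proof}
The segment $[\bt,P)$ and the part of the ray beyond $Q$ miss $K$ and all chords. The rays cross $C$ orthogonally at $P$ and $Q$, so these points are not ends of chords. Thus $Q$ borders only the unbounded side, and $P$ borders only the side containing $\bt$. This proves the claims about $P$ and $Q$.

Now go along the wall from $s_1$ to $s_2$ and return along the chord. The cave is on the right. Its interior angles are at most $\pi$, because it lies outside the $C^1$ curve $C$. So at the corner $s_i$ the tangent turns right through some $\varepsilon_i\in[0,\pi]$. The angle $\psi$ from the tangent to the direction of $\bt$ equals $\pi f+\pi/2$ on the wall and is a constant multiple of $\pi$ on the chord. Therefore
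\[
\pi f(s_1)+\pi/2-\varepsilon_1=\pi m_1,\qquad \pi f(s_2)+\pi/2+\varepsilon_2=\pi m_2 .
\]
The integers $m_1,m_2$ are even if $s_1$ is the landing end, and odd otherwise. It follows that $\ell_1=m_1$ and $\ell_2=m_2-1$.

The change of $\psi$ around the loop is $\pi(m_2-m_1)$. The tangent turns through $-2\pi$, while the direction to $\bt$ turns through $0$ in case (a) and $-2\pi$ in case (b). So $m_2-m_1$ is $2$ or $0$, respectively.
\end{proof}

The next lemma expresses the fact that chords do not cross, even when they share an end.

\begin{lem}
\label{lem.cross}
Let a chord $\chi$ take off at $b$, in a direction with a positive component along $T(b)$, and land at $a\in(b-L,b)$. Then every chord that lands on the arc $(a,b]$ takes off on the arc $[a,b]$.
\end{lem}

\begin{proof}
Such a chord $\chi'$ differs from $\chi$ and so lies in one side of $\chi$. We must show that this is the side bounded by $[a,b]$. That is clear if $\chi'$ lands in $(a,b)$.

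If $\chi'$ lands at $b$, both chords lie on one ray, which touches $C$ at $b$. Then $\chi$ and the arc $[b,a+L]$ both leave $\bro(b)$ in the direction $T(b)$. Near this point, the side that they bound is the cusp between them. The chord $\chi'$ extends from $\bro(b)$ in the direction $-T(b)$, so it lies in the other side.
\end{proof}

Let $Z\subset\mathbb R$ be the boundary of the set $\{s:\cos\pi f(s)=0\}$. The function $\langle\bt-\bro,N\rangle$ is piecewise analytic, so $Z$ is $L$-periodic with finitely many points per period.

\begin{lem}
\label{lem.z}
If some chord lands at $a$ and some chord takes off at $b$, then the closed interval between $a$ and $b$ meets $Z$.
\end{lem}

\begin{proof}
The interval contains a zero of $\cos\pi f$, since $\cos\pi f(b)\le0\le\cos\pi f(a)$. If it missed $Z$, it would lie in the interior of the zero set. Near $a$ the curve $C$ would then be a piece of a ray, and would overlap the chord landing there.
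\end{proof}

\subsection{Proof of Proposition~\ref{prop.am}}

Rescale time so that $v=1$ and $\ub=1/R$. The signed curvature $\varkappa$ of $C$ is $\varkappa_D/(1+\varkappa_D\dtrig)$ opposite a point of $\partial D$ with curvature $\varkappa_D$, and $1/\dtrig$ opposite a corner. Hence $-1/(R_D-\dtrig)\le\varkappa\le1/\dtrig$. By \eqref{tune} and \eqref{far}, there are $\varepsilon>0$ and $k$ such that the {\it collar} $-\varepsilon<e<2R+\varepsilon$ is covered by the normal coordinates, stays away from $\bt$, and satisfies
\[
\tfrac13\le1-\varkappa e\le3,\qquad \frac{|\varkappa|}{1-\varkappa e}\le k<\ub .
\]
Let $\alpha$ be the angle from $T(s)$ to the velocity. Differentiating $\br=\bro+eN$ and the direction of $\bt-\br$ gives, almost everywhere,
\begin{equation}
\label{ode}
\dot s=\frac{\cos\alpha}{1-\varkappa e},\qquad \dot e=\sin\alpha,\qquad
|\dot\alpha-u|=|\varkappa\dot s|\le k|\cos\alpha|,\qquad
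\dot\beta=\frac{\sin\beta}{\|\bt-\br\|}-u .
\end{equation}
The last equation also holds outside the collar.

Extend $\pi f$ continuously to the angle $\pi f(s,e)$ from $N(s)$ to $\bt-\bro(s)-eN(s)$. If $f(s,e)$ is an integer, then $\bt$ lies on the normal line at $s$, and $f(s,\cdot)$ is constant. Consequently,
\begin{equation}
\label{sign}
\sgn\,(f(s,e)-m)=\sgn\,(f(s)-m)\qquad\text{for every integer } m .
\end{equation}

Let $\sigma=+1$. On an open set of states where the feedback \eqref{law} is constant, every Filippov solution uses that constant control. Thus, almost everywhere,
\begin{equation}
\label{ctrl}
\begin{array}{ll}
u=-\ub & \text{if } \beta<0, \text{ or if } d<\dtrig \text{ and } \dot d<0;\\[2pt]
u=+\ub & \text{if } \beta>0 \text{ and either } d>\dtrig \text{ or } \dot d>0 .
\end{array}
\end{equation}
We combine this with an elementary principle.
\begin{itemize}
\item[$(\ast)$] Let $g$ be Lipschitz and $\delta>0$. If $\dot g\le0$ almost everywhere on $\{t:0<g(t)<\delta\}$, then $g$ stays nonpositive once it is nonpositive.
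\end{itemize}
Applied to $g=|\beta|$, it shows that $\beta=0$ persists in mode $\mathfrak A$. So a flight lasts until it meets $\bt$ or $C$. Applied to $g=-\beta$, it shows that $\beta\ge0$ from the landing time $t_0$ on, for as long as $\sigma=+1$.

At $t_0$ we have $\beta=0$, and we may take $\alpha\in[0,\pi]$. By continuity, while the vehicle stays in the collar,
\begin{equation}
\label{angles}
\alpha+\beta=\pi\,(f(s,e)-\ell)+\pi/2 .
\end{equation}

{\it Step 1: the initial turn.} Whenever $0<\alpha<\pi$ at a time $t>t_0$ of the AM, we have $\dot e>0$ and hence $e>0$. Then \eqref{ctrl} gives $u=-\ub$ and $\dot\alpha\le k-\ub<0$. If $\alpha(t_0)=\pi$, the same turn is started by the convention of Section~\ref{sec.setup}. So $\alpha$ decreases to $0$, which it reaches at some time $\tau\ge t_0$. Until then the vehicle is on a circle of radius $R$ through a point of $C$, and so $e\le2R$. By $(\ast)$, $\alpha\le0$ for the rest of the AM.

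{\it Step 2: the motion after the turn.} Keep $\sigma=+1$, and let $[\tau,\tau')$ be the maximal interval on which the vehicle is in the collar and $|\alpha|<\pi/2$. On it $\dot s>0$. Put $g=\min\{-\alpha,\beta\}$, so that $g(\tau)=0$. Where $g>0$, \eqref{ctrl} gives $u=\ub$. There $-\alpha$ decreases, and so does $\beta$ if it is small. By $(\ast)$, $g\le0$, that is,
\begin{equation}
\label{compl}
\alpha<0\ \Longrightarrow\ \beta=0\qquad\text{on } [\tau,\tau').
\end{equation}
On the open set where $\alpha<0$, \eqref{ode} now yields $u=0$ and $|\dot\alpha|\le k\cos\alpha$. So $\alpha$ cannot reach $-\pi/2$ in finite time. Moreover, while the AM lasts, $\alpha\le0$ and hence $0\le e\le e(\tau)\le2R$. Thus $\tau'$ is not reached during the AM, and $d\ge\dtrig-2R$ throughout the AM.

{\it Step 3: the barrier.} During the whole AM, $\alpha+\beta>-\pi/2$. By \eqref{angles} and \eqref{sign},
\begin{equation}
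\label{barrier}
f(s(t))>\ell-1 .
\end{equation}
In view of \eqref{drift}, this bounds $s$ from above. Hence $3s-e$ is bounded from above as well. After $\tau$, however, $3\dot s-\dot e\ge\cos\alpha-\sin\alpha\ge1$. So the AM ends at a finite time $t_1<\tau'$. Put $b=s(t_1)$. Then \eqref{barrier} gives (c).

{\it Step 4: the take-off.} The open set $\{t>t_1:d(t)>\dtrig\}$ has $t_1$ as a limit point. Consider a component of it that begins before $\tau'$. Arbitrarily near its beginning there are times with $\dot d>0$, and at these times $\beta=0$ by \eqref{compl}. So the whole component is a flight.

Suppose that no component begins at $t_1$. Then infinitely many chords are flown just after $t_1$. Since $\dot s>0$, they span infinitely many nondegenerate intervals of abscissas, with disjoint interiors, in a bounded range. Each of them meets $Z$ by Lemma~\ref{lem.z}, which is impossible.

Thus a flight begins at $t_1$, and $\beta(t_1)=0$. As $-\pi/2<\alpha(t_1)\le0$, \eqref{angles} gives $\ell-1<f(b)\le\ell-\frac12$. This proves (b) and the second half of (a).

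{\it Step 5: the order of $a$ and $b$.} The abscissa decreases only during the first part of the initial turn, where $\alpha\ge\pi/2$. There $f(s)\ge\ell$ by \eqref{angles} and \eqref{sign}. So $f\ge\ell$ at every abscissa less than $a$ that the AM visits. Since $f(b)<\ell$, we have $b\ge a$. \qed

\begin{cor}
\label{cor.fin}
However $\sigma$ is chosen at the switches $\mathfrak A\mapsto\mathfrak B$, the motion consists of an initial arc followed by alternating flights and AMs. If the number of AMs is finite, the target is safely reached.
\end{cor}

\begin{proof}
Until $\beta$ vanishes, the vehicle follows a circle of radius $R$ through $\br_0$. By \eqref{far}, the closed disc bounded by this circle misses $K$ and $\bt$. A full revolution would therefore change $\beta$ by $-2\pi\sgn\beta$. So $\beta$ vanishes in finite time and a flight starts. Now apply Proposition~\ref{prop.am} repeatedly, and note that $\dtrig-2R>\dsafe$.
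\end{proof}

\section{Proof of (i) in Theorem~\ref{th.main}}

Following the scheme of \cite{MHS11}, we exhibit a rule for choosing $\sigma$ that succeeds within a bounded number of AMs. The rule may use the geometry of the maze, since the random draws only have to imitate it once.

\subsection{A Deterministic Rule}

By Lemma~\ref{lem.wall}(b), the ends of a gate have abscissas $x\in(s_-,0)$ and $y\in(0,s_+)$, and its wall is $[y,x+L]$. The level of $x+L$ is one less than that of $y$, and two less than that of $x$. So there is a number $\nu\in\mathbb Z+\frac12$, the {\it index} of the gate, such that
\begin{equation}
\label{index}
x \text{ has level } \nu+\tfrac12,\qquad y \text{ has level } \nu-\tfrac12 .
\end{equation}

\noindent
{\bf Rule $\mathscr A$.} Keep an arbitrary fixed value of $\sigma$ until a gate is flown. After each gate, put $\sigma=\sgn\nu$ and keep this value until the next gate.

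\begin{prop}
\label{prop.det}
There is a number $M$, depending only on $C$ and $\bt$, such that rule $\mathscr A$, started at the landing of any flight, brings the vehicle to the target after at most $M$ AMs.
\end{prop}

In the rest of this section, ``bounded'' means bounded in terms of $C$ and $\bt$ alone.

\subsection{Runs and Their Properties}

Suppose that an AM with the value $\sigma$ is followed by a chord that is not a gate. We call this chord a {\it shortcut} if its wall extends from the take-off point in the direction $\sigma$, and a {\it setback} otherwise. In both cases we continue the abscissa along the wall to the landing point.

A {\it run} starts at a landing, keeps $\sigma$ constant, and consists of AMs joined by shortcuts. It ends at the take-off of the first flight that is not a shortcut. That flight is a setback, a gate, or the final flight to $\bt$.

\begin{lem}
\label{lem.run}
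The number of AMs in a run is bounded. If a run with $\sigma=+1$ starts at $a$, of level $\ell$, and ends at $b$, then:
\begin{enumerate}
\item[\rm (a)] $b\ge a$, and $b$ has level $\ell-1$;
\item[\rm (b)] every abscissa $s\in[a,b]$ of $P$ or $Q$ satisfies $f(s)>\ell-1$;
\item[\rm (c)] a setback that follows the run lands at an abscissa $a'<a$ of level $\ell-2$;
\item[\rm (d)] if the run follows a gate, it is not followed by a setback.
\end{enumerate}
\end{lem}

\begin{proof}
Let the $i$th AM go from $a_i$ to $b_i$. By Proposition~\ref{prop.am} and Lemma~\ref{lem.wall}(a),
\[
a=a_1\le b_1<a_2\le b_2<\cdots,
\]
all $a_i$ have level $\ell$, and all $b_i$ have level $\ell-1$. By \eqref{drift}, $a_i-a\le(\omega+1)L/2$. Each wall $[b_i,a_{i+1}]$ meets $Z$ by Lemma~\ref{lem.z}, and no abscissa is in more than two of these walls. This bounds the number of AMs and proves (a).

The walls of shortcuts miss $P$ and $Q$, while $f>\ell-1$ on every $[a_i,b_i]$. This proves (b).

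In (c), the setback has the wall $[a',b]$, so $a'$ has level $\ell-2$ by Lemma~\ref{lem.wall}(a). Hence $f(a')<\ell-1$, and $a'$ lies in no $[a_i,b_i]$. If $a'\ge a$, then $b_i<a'<a_{i+1}\le b$ for some $i$. By Lemma~\ref{lem.cross}, the point $\bro(b_i)$ lies on the arc $[a',b]$, and so $b_i+L\le b$. The walls $[b_i,a_{i+1}]$ and $[a',b]$ then cover $C$, although neither contains $Q$. Thus $a'<a$.

If (d) failed, the gate would land at $a\in(a',b]$ by (c). By Lemma~\ref{lem.cross}, both its ends would lie on the wall $[a',b]$, which misses $P$ and $Q$. But the ends of a gate separate $P$ from $Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.det}}

Under rule $\mathscr A$ the motion splits into runs. By Lemma~\ref{lem.run}, it suffices to bound their number. We do so for three consecutive stages, any of which may be cut short by arrival at the target.

{\it Stage 1: before the first gate.} Let $\sigma=+1$, and let the first run start at $a$, of level $\ell$. The runs of this stage are separated by setbacks. By Lemma~\ref{lem.run}(c), the $j$th setback lands at some $a'<a$ of level $\ell-2j$. Then \eqref{drift} gives
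\[
\ell-\tfrac12\le f(a)\le f(a')+\omega\le\ell-2j+\tfrac12+\omega ,
\]
and so $j\le(\omega+1)/2$.

{\it Stage 2: the index is driven to $\pm\frac12$.} From now on every run is followed by a gate or by the final flight, by Lemma~\ref{lem.run}(d). Consider a gate of index $\nu>0$, so that the next run has $\sigma=+1$. Take the landing abscissa to be $x$ or $y$, as in \eqref{index}, and let $\ell$ be its level.
\begin{itemize}
\item If the gate lands at $x$, then $\ell\ge1$, and so $f(0)=0\le\ell-1$.
\item If it lands at $y$, then $\ell\ge0$, and so $f(s_+)=-1\le\ell-1$ by Lemma~\ref{lem.pq}.
\end{itemize}
By Lemma~\ref{lem.run}(a,b), the run ends in the same interval, $(s_-,0)$ or $(0,s_+)$, in which it started, and one level lower. By \eqref{index}, the next gate has index $\nu-1$. Symmetrically, an index $\nu<0$ is followed by $\nu+1$.

Every index satisfies $|\nu|\le1+\max_{[s_-,s_+]}|f|$. So after a bounded number of runs, the index alternates between $\frac12$ and $-\frac12$.

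{\it Stage 3: the gates close in on the target.} Number the subsequent gates $\chi_0,\chi_1,\dots$ so that $\chi_j$ has index $(-1)^j/2$. Let $x_j<0<y_j$ be the ends of $\chi_j$, as in \eqref{index}.

Let $j$ be even. Landings have even levels, so $\chi_j$ lands at $y_j$. The next run ends at $y_{j+1}\ge y_j$, and $\chi_{j+1}$ goes from there to $x_{j+1}$. Lemma~\ref{lem.cross}, applied to $\chi=\chi_{j+1}$, gives $x_{j+1}\le x_j$. Odd $j$ are symmetric. Hence
\[
[x_0,y_0]\subset[x_1,y_1]\subset\cdots\subset(s_-,s_+).
\]

By Lemma~\ref{lem.z}, each interval $[y_j,y_{j+1}]$ with even $j$ meets the finite set $Z\cap(0,s_+)$. It remains to check that no point lies in three of these intervals. Otherwise $y_{j+1}=y_{j+3}$ for some even $j$. The gates $\chi_{j+1}$ and $\chi_{j+3}$ then take off at the same point, and so coincide. By the inclusions above, $\chi_{j+2}$ coincides with them too. This is absurd, since it has the opposite index. \qed

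\begin{remark}
The deterministic rule of \cite{MHS11} always turns into a cave that contains the target. Rule $\mathscr A$ does so when $|\nu|=\frac12$, but in Stage~2 it may turn away from such a cave. This keeps a barrier at $P$ or $Q$ ahead of the vehicle.
\end{remark}

\subsection{Completion of the Proof}

Put $\mu=\min\{p,1-p\}$. Suppose that the vehicle lands for the $(jM+1)$th time, and start rule $\mathscr A$ at that moment with $\sigma=+1$. At every landing, the value prescribed by the rule is determined by the past. So the fresh draw agrees with it with conditional probability at least $\mu$. By Proposition~\ref{prop.det}, the target is reached within the next $M$ AMs with conditional probability at least $\mu^M$. Hence
\[
\Pr\{\text{more than } jM \text{ AMs occur}\}\le(1-\mu^M)^j\longrightarrow0\qquad(j\to\infty).
\]
The number of AMs is thus finite almost surely, and Corollary~\ref{cor.fin} applies. \qed

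\section{Proof of Theorem~\ref{th.basic} and (ii) in Theorem~\ref{th.main}}

If the target is unlocked, there are no gates, and rule $\mathscr A$ is the basic law. So Theorem~\ref{th.basic} follows from Proposition~\ref{prop.det} and Corollary~\ref{cor.fin}. Only Stage~1 is involved.

The convex set $\{\dist_{\co D}\le\dtrig\}$ contains $C$, hence every chord, and hence every cave. A target outside this set is therefore unlocked, and Theorem~\ref{th.basic} yields (ii) in Theorem~\ref{th.main}. \qed

\begin{thebibliography}{10}

\bibitem{AdS}
H.~Abelson and A.~A. diSessa.
{\it Turtle Geometry}. MIT Press, 1981.

\bibitem{dC}
M.~P. do Carmo.
{\it Differential Geometry of Curves and Surfaces}. Prentice-Hall, 1976.

\bibitem{Fil}
A.~F. Filippov.
{\it Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{Hopf}
H.~Hopf.
\"Uber die Drehung der Tangenten und Sehnen ebener Kurven.
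{\it Compositio Mathematica}, 2:50--62, 1935.

\bibitem{KL}
T.~Kamphans and E.~Langetepe.
The Pledge algorithm reconsidered under errors in sensors and motion.
In {\it Approximation and Online Algorithms (WAOA 2003)}, LNCS 2909. Springer, 2004.

\bibitem{Lai}
Y.~K. Lai.
Rapid vector-based any-angle path planning with non-convex obstacles.
arXiv:2408.05806, 2024.

\bibitem{LT}
V.~Lumelsky and S.~Tiwari.
An algorithm for maze searching with azimuth input.
In {\it Proc. IEEE International Conference on Robotics and Automation}, 1994.

\bibitem{MHS11}
A.~S. Matveev, M.~C. Hoy, and A.~V. Savkin.
Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments.
arXiv:1111.4767, 2011.

\bibitem{MHS13}
A.~S. Matveev, M.~C. Hoy, and A.~V. Savkin.
A method for reactive navigation of nonholonomic under-actuated robots in maze-like environments.
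{\it Automatica}, 49:1268--1274, 2013.

\bibitem{Mun}
J.~R. Munkres.
{\it Topology}, 2nd edition. Prentice Hall, 2000.

\end{thebibliography}

\end{document}
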